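\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\MI{{\mathcal{I}}}
\def\d{{\mathrm{d}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\bf Two-Sided Bounds on Costa's Differential Entropy\\ and Its Derivatives for Log-Concave Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Costa's differential entropy is the entropy $H(X_t)$ of an $n$-dimensional random vector $X$ after the addition of Gaussian noise with covariance $tI$. We prove that it controls the entropy of every log-concave sum: if $X$ and $Y$ are independent and log-concave and $Y$ has covariance $tI$, then
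$H(X_{ct})\le H(X+Y)\le H(X_{Ct})$,
where $c,C>0$ are universal. The proof uses Letwin's variance bound for quadratic forms and, for the second inequality, the recent solution of the Kannan--Lov\'asz--Simonovits conjecture. One consequence is a reverse entropy power inequality with leading constant one, for independent log-concave vectors with proportional covariances. We then determine how large the derivatives of $H(X_t)$ can be, a question left open by the failure of McKean's conjecture. Over log-concave $X$ with covariance $I$, and up to factors depending only on $m$, the supremum of $(-1)^{m+1}(\d^m/\d t^m)H(X_t)$ is $nt^{1/2-m}(1+t)^{-1/2}$ for all $m,n,t$. For every sufficiently large $m$ and all sufficiently small $t$, the infimum is $-nt^{1/2-m}$.
\end{abstract}

\section{Introduction}

The {\em entropy power inequality} \cite{Shannon} states that $N(X+Y)\ge N(X)+N(Y)$ for independent random vectors in $\R^n$, where $H$ is the differential entropy and $N=(2\pi e)^{-1}e^{2H/n}$. Much more can be said when one summand is Gaussian. Let $X_t=X+Z_t$, where $Z_t\sim N_n(0,tI)$ is independent of $X$. Costa \cite{Costa} showed that $N(X_t)$ is concave in $t$. Following Guo, Yuan and Gao \cite{GYG}, we call $H(X_t)$ {\em Costa's differential entropy}, and we write
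$$D_m(X,t)=(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t).$$
For a standard Gaussian vector $X_G$, this equals $\frac n2(m-1)!\,(1+t)^{-m}$.

Three lower bounds have been conjectured for $X$ with covariance $I$. McKean \cite{McKean} proposed, for $n=1$, that $D_m(X,t)\ge D_m(X_G,t)$. Cheng and Geng \cite{CG} proposed $D_m(X,t)\ge0$. Guo, Yuan and Gao \cite{GYG} proposed $D_m(X,t)\ge A(n)D_m(X_G,t)$, with $A(n)=1/n$ or another function of $n$. Under log-concavity, McKean's bound holds for $n=1$ and $m\le5$ \cite{ZAG}, the bound with $A(n)=1/n$ holds for $(m,n)=(3,2),(3,3),(3,4),(4,2)$ \cite{GYG}, and $D_m\ge0$ for $m\le5$ and all $n$ \cite{Toscani,Wang}. Gu and Sellke \cite{GS} showed that positivity fails at some order even for log-concave $X$, and explicit examples were given in \cite{ZFGW}. The question behind the three conjectures therefore remains.

\textbf{Problem 1.} How large and how small can $D_m(X,t)$ be, as a function of $n$ and $t$, when $X$ is log-concave with covariance $I$?

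We approach it through a more general question, on the role of the Gaussian noise.

\textbf{Problem 2.} How much does $H(X+Z_t)$ change when $Z_t$ is replaced by another log-concave vector with the same covariance?

Our main result says that the change amounts to multiplying $t$ by a bounded factor.

\begin{theorem}\label{th-main}
There is a universal constant $C$ such that, with $c=41^{-2}$, the following holds in every dimension. If $X$ and $Y$ are independent log-concave vectors and $\Cov(Y)=tI$, then
\begin{equation}\label{eq-main}
H(X_{ct})\le H(X+Y)\le H(X_{Ct}).
\end{equation}
\end{theorem}

No condition is put on $\Cov(X)$, so a linear change of variables gives the same statement for any covariance of $Y$. As $X$ shrinks to a point, the second inequality becomes the maximum entropy property of the Gaussian law, up to the constant, and the first becomes the slicing theorem of Klartag and Lehec \cite{KL}. The slicing theorem and submodularity of entropy give $H(X+Y)=H(X_t)+O(n)$; compare the additive bound of Zamir and Erez \cite{ZE} on the loss from Gaussian inputs. Such estimates say nothing when $H(X_t)-H(X)=o(n)$, whereas \eqref{eq-main} is informative at every scale.

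\begin{corollary}\label{co-main}
Let $X$ and $Y$ be independent log-concave vectors in $\R^n$.
\begin{enumerate}
\item[(a)] If $Y_G$ is an independent Gaussian vector with the covariance of $Y$, then the mutual informations satisfy
$c\,\MI(Y_G;X+Y_G)\le \MI(Y;X+Y)\le C\,\MI(Y_G;X+Y_G)$.
\item[(b)] If $\Cov(Y)$ is a multiple of $\Cov(X)$, then, with a universal constant $C'$,
\begin{equation}\label{eq-repi}
N(X+Y)^{1/2}\le N(X)^{1/2}+C'N(Y)^{1/2}.
\end{equation}
The exponent $1/2$ cannot be replaced by a larger one.
\end{enumerate}
\end{corollary}

Bobkov and Madiman \cite{BM} proved that $N(X+Y)$ is at most a constant times $N(X)+N(Y)$ after volume-preserving linear maps are applied to $X$ and $Y$. Such maps can always make the covariances proportional, so \eqref{eq-repi} strengthens their theorem, and it becomes an equality in the limit $Y\to0$. Our result on Problem 1 is as follows.

\begin{theorem}\label{th-der}
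Let $w_m(t)=t^{1/2-m}(1+t)^{-1/2}$, and let $X$ range over the log-concave vectors in $\R^n$ with covariance $I$. There are constants $c_m,C_m,t_m>0$ depending only on $m$, and an integer $m_0$, such that for all $n\ge1$:
\begin{enumerate}
\item[(a)] $D_1(X,t)\le 41n/\sqrt t$ and $|D_m(X,t)|\le C_m\,n\,w_m(t)$ for all $m\ge1$ and $t>0$;
\item[(b)] $\sup_X D_m(X,t)\ge c_m\,n\,w_m(t)$ for all $m\ge1$ and $t>0$;
\item[(c)] $\inf_X D_m(X,t)\le -c_m\,n\,w_m(t)$ for all $m\ge m_0$ and $0<t\le t_m$.
\end{enumerate}
\end{theorem}

Thus for $m\ge m_0$ no factor $A(n)$ works, not even a negative one. For small $t$ the best factor has order $-t^{1/2-m}$, whatever the dimension. Table \ref{tab1} compares these results with the best earlier bounds known to us. The first two earlier bounds are consequences of \cite{KL}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Quantity & Earlier bound & This paper\\
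\hline
$H(X+Y)$, $\Cov(Y)=tI$ & $H(X_t)+O(n)$ & between $H(X_{ct})$ and $H(X_{Ct})$\\
$\sup_X D_1$, small $t$ & $O(n/(t\log(1/t)))$ & order $nt^{-1/2}$\\
$\inf_X D_m$, large $m$, small $t$ & negative \cite{ZFGW} & order $-nt^{1/2-m}$\\
\hline
\end{tabular}
\caption{Bounds for log-concave vectors. In the last two rows $\Cov(X)=I$.}
\label{tab1}
\end{table}

The proof of the lower bound in \eqref{eq-main} uses Eldan's stochastic localization \cite{Eldan}. Localization martingales were compared with Gaussian vectors by Eldan and Lehec \cite{EL}, and applied to entropies of sums by Eldan and Mikulincer \cite{EM}. A comparison in the convex order cannot give \eqref{eq-main}, because a bounded vector dominates no nondegenerate Gaussian and an exponential one is dominated by none. Instead we show that the directions in which $Y$ behaves badly have a cost in mutual information. For each half of \eqref{eq-main}, this yields a linear differential inequality for the mutual information in which $n$ does not appear.

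Section \ref{sec-proc} reduces the results to five lemmas. Sections \ref{sec-low} and \ref{sec-up} prove the lemmas behind the two halves of \eqref{eq-main}. Section \ref{sec-high} treats higher derivatives, Section \ref{sec-sharp} constructs the extremal examples, and Section \ref{sec-conc} lists what remains open.

\section{Proof Procedure}\label{sec-proc}

\subsection{Notations and known results}

A {\em log-concave vector} is one with a log-concave density on $\R^n$. It is {\em isotropic} if it has mean $0$ and covariance $I$. Vectors appearing in a sum are independent, so sums of log-concave vectors are log-concave. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\KL$ for relative entropy. Entropy is upper semicontinuous under weak convergence with convergence of second moments. In particular $H(X_t)\to H(X)$ as $t\to0$ for log-concave $X$.

Let $X$ be log-concave, let $p_t=e^{-V_t}$ be the density of $X_t$, and let $J(X_t)=\E|\nabla V_t(X_t)|^2=\E\Delta V_t(X_t)$ be its Fisher information. It is classical that
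\begin{equation}\label{eq-basic}
\frac{\d}{\d t}H(X_t)=\frac12J(X_t),\qquad \frac{\d}{\d t}J(X_t)=-\E|\nabla^2V_t(X_t)|^2,\qquad 0\preceq\nabla^2V_t\preceq \frac It,
\end{equation}
where $\nabla^2$ is the Hessian. Since $|\nabla^2V_t|^2\le\Delta V_t/t$, it follows that
\begin{equation}\label{eq-mono}
J(X_t)\text{ is nonincreasing},\qquad tJ(X_t)\text{ is nondecreasing and at most }n.
\end{equation}

Let $M$ be an independent vector with finite second moment, and let $O=X_t+M$ have density $e^{-U}=\E\, p_t(\cdot-M)$. Then $\MI(M;O)=H(O)-H(X_t)$. Put
$$B(O)=\E[\nabla^2V_t(X_t)\mid O],\qquad \Sigma(O)=\Cov(\nabla V_t(X_t)\mid O).$$
Differentiating the density gives $\nabla U(O)=\E[\nabla V_t(X_t)\mid O]$ and
\begin{equation}\label{eq-cond}
\nabla^2U=B-\Sigma,\qquad \E\tr B(O)=J(X_t),\qquad \E\tr\Sigma(O)=J(X_t)-J(O).
\end{equation}

Write $S\prec T$ if $\E\phi(S)\le\E\phi(T)$ for all convex $\phi$. This order is preserved when an independent vector is added to both sides. If $Y_i$ are independent copies of a centered vector $Y$, $\varepsilon_i\ge0$ and $\sum\varepsilon_i\le1$, then $\sum\varepsilon_iY_i\prec Y$. We use the following observation from \cite{CZ,Yu}:
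\begin{equation}\label{eq-cx}
S\prec T\text{ and }T\text{ log-concave}\quad\Longrightarrow\quad H(S)\le H(T).
\end{equation}
Indeed, if $T$ has density $e^{-\phi}$, then $H(S)\le\E\phi(S)\le\E\phi(T)=H(T)$.

We also need three recent results.

\begin{theorem}[Letwin {\cite[Theorem 1.2]{Letwin}}; see also \cite{CK}]\label{th-L}
If $\xi$ is isotropic and log-concave and $S$ is a symmetric matrix, then $\Var\langle S\xi,\xi\rangle\le8|S|^2$.
\end{theorem}

\begin{theorem}[\cite{BK,BKL,SZ}]\label{th-KLS}
There is a universal $K\ge1$ such that $\Var f(\xi)\le K\,\E|\nabla f(\xi)|^2$ for every isotropic log-concave $\xi$ and every locally Lipschitz $f$.
\end{theorem}

\begin{theorem}[Gu--Sellke {\cite[Proposition 1]{GS}}]\label{th-GS}
There is a finitely supported real random variable $\eta$ for which $t\mapsto J(\eta_t)$ is not completely monotone on $(0,\infty)$.
\end{theorem}

Here $j$ is {\em completely monotone} if $(-1)^kj^{(k)}\ge0$ for all $k\ge0$. Theorem \ref{th-KLS} is needed only for the upper bounds in Theorem \ref{th-main} and Corollary \ref{co-main}, and Theorem \ref{th-GS} only for Theorem \ref{th-der}(c).

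\subsection{The proof procedure}

The procedure has four steps. In the first two we may assume, by translation and scaling, that $Y$ is isotropic and $t=1$.

In step 1, we exchange a fixed part of the Gaussian noise for a copy of $Y$.

\begin{lemma}\label{lm-ex}
If $X$ is log-concave and $Y$ is isotropic and log-concave, then $H(X_{1/7})\le H(X_{1/8}+Y)$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{th-main}]
Let $\theta=\sqrt{7/8}$ and $\varepsilon_j=(1-\theta)\theta^j$ for $j\ge0$, so that $\varepsilon_j^2/8=\varepsilon_{j+1}^2/7$ and $\sum\varepsilon_j=1$. Let $S_j=X+\sum_{i<j}\varepsilon_iY_i$, with independent copies $Y_i$ of $Y$. Lemma \ref{lm-ex}, applied to the log-concave vector $S_j/\varepsilon_j$, shows that $H(S_j+Z_{\varepsilon_j^2/7})$ is nondecreasing in $j$. By \eqref{eq-cx},
$$H(X_{\varepsilon_0^2/7})\le H(S_j+Z_{\varepsilon_j^2/7})\le H(X+Y+Z_{\varepsilon_j^2/7})\longrightarrow H(X+Y).$$
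Finally, $\varepsilon_0/\sqrt7=7^{-1/2}-8^{-1/2}>1/41$.
\end{proof}

Take $X=Z_\delta$, let $\delta\to0$, and change variables linearly. We obtain the slicing theorem in the form
\begin{equation}\label{eq-slice}
N(Y)\ge 41^{-2}(\det\Cov Y)^{1/n}\qquad\text{for every log-concave }Y.
\end{equation}

In step 2, we bound the information about $Y$ that survives a large Gaussian noise.

\begin{lemma}\label{lm-inf}
Let $X$ be log-concave, let $Y$ be isotropic and log-concave with a smooth positive density, and let $u_0=10^6(1+K)^2$. Then $H(X_{u_0}+Y)-H(X_{u_0})\le\frac12u_0J(X_{u_0})$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{th-main}]
By \eqref{eq-mono}, $\frac12u_0J(X_{u_0})\le H(X_{eu_0})-H(X_{u_0})$. Hence $H(X+Y)\le H(X_{u_0}+Y)\le H(X_{eu_0})$ if $Y$ has a smooth positive density. In general, apply this after scaling to $Y+Z_{1/10}$. This gives $H(X+Y)\le H(X+Y+Z_{1/10})\le H(X_{1.1eu_0})$, so we can take $C=3u_0$.
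\end{proof}

In step 3, we bound every derivative by the first one.

\begin{lemma}\label{lm-high}
There are constants $b_m$, depending only on $m$, such that $|D_m(X,t)|\le b_mt^{1-m}D_1(X,t)$ for every log-concave $X$ and $t>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th-der}(a)]
Let $X$ be isotropic, let $X'$ be an independent copy, and put $\varepsilon=41\sqrt t$. Since $X+\varepsilon X'\prec(1+\varepsilon)X$, the lower bound in \eqref{eq-main} and \eqref{eq-cx} give
\begin{equation}\label{eq-growth}
H(X_t)\le H(X+\varepsilon X')\le H(X)+n\log(1+41\sqrt t).
\end{equation}
By concavity, $tD_1(X,t)\le H(X_t)-H(X)\le41n\sqrt t$. Also $D_1\le n/(2t)$, so $D_1\le42\,n\,w_1(t)$. Now apply Lemma \ref{lm-high}.
\end{proof}

In step 4, we construct examples on the line by modifying the edge of an exponential density. Let $\xi$ be a real random variable that is log-concave or constant, let $F_t$ be the distribution function of $\xi_t$, and put
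$$j_\xi(t)=\int_\R\frac{F_t'(x)^2}{F_t(x)}\,\d x.$$
By scaling, $j_0(t)=c_*t^{-1/2}$ with $0<c_*<\infty$.

\begin{lemma}\label{lm-edge}
The function $j_\xi$ is smooth, and it tends to $0$ at infinity together with all its derivatives. For each $s>0$ there are log-concave random variables $Y^\tau$ of variance $1$, defined for all small $\tau>0$, such that for every $m\ge1$
$$\lim_{\tau\to0}\tau^{m-1/2}D_m(Y^\tau,\tau)=\tfrac12s^{m-1/2}(-1)^{m-1}j_\xi^{(m-1)}(s).$$
\end{lemma}

\begin{lemma}\label{lm-bad}
There is a log-concave $\xi$ for which $j_\xi$ is not completely monotone.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th-der}(b),(c)]
Since $D_m$ is additive over independent coordinates, it suffices to take $n=1$. For $t$ below a threshold depending on $m$, part (b) follows from Lemma \ref{lm-edge} with $\xi=0$ and $s=1$. Above that threshold, take $X=X_G$.

For (c), take $\xi$ from Lemma \ref{lm-bad}. If $(-1)^{k+1}j_\xi^{(k+1)}\ge0$ everywhere, integration from $s$ to $\infty$ gives $(-1)^kj_\xi^{(k)}(s)\ge0$ for all $s$. So there is $m_0$ such that, for every $m\ge m_0$, the function $(-1)^{m-1}j_\xi^{(m-1)}$ is negative at some $s$. Apply Lemma \ref{lm-edge} at that point.
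\end{proof}

\begin{proof}[Proof of Corollary \ref{co-main}]
For (a), change variables so that $\Cov(Y)=I$. The claim follows from \eqref{eq-main}, because $H(X_t)-H(X)$ is concave in $t$ and vanishes at $0$.

For (b), change variables so that $\Cov(X)=I$ and $\Cov(Y)=tI$. By \eqref{eq-main} and \eqref{eq-growth}, $N(X+Y)^{1/2}\le(1+41\sqrt{Ct})N(X)^{1/2}$. Here $N(X)\le1$, and $\sqrt t\le41N(Y)^{1/2}$ by \eqref{eq-slice}. This proves \eqref{eq-repi}. For $t\le1$, Theorem \ref{th-der}(b) and concavity give an isotropic $X$ with $H(X_t)-H(X)$ at least a constant times $n\sqrt t$. By \eqref{eq-slice}, $N(X_t)^\alpha-N(X)^\alpha$ is then at least of order $\sqrt t$, while $N(Z_t)^\alpha=t^\alpha$. This rules out every exponent $\alpha>1/2$.
\end{proof}

\section{Proof of Lemma \ref{lm-ex}}\label{sec-low}

We may assume that $Y$ is bounded. Otherwise, condition $Y$ on large balls, make the results isotropic, and use upper semicontinuity of entropy.

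\subsection{A martingale dominated by $Y$}

\begin{lemma}\label{lm-mart}
Let $Y$ be bounded, isotropic and log-concave. There is a bounded martingale $M_r=\int_0^r\Gamma_s^{1/2}\d W_s$, where $W$ is a standard Brownian motion and $\Gamma$ is continuous and adapted, such that $M_r\prec Y$, $0\preceq\Gamma_r\preceq I$, and
\begin{equation}\label{eq-lap}
\log\E\exp\bigl(-7\tr(B\Gamma_r)\bigr)\le-7\bigl(\tfrac12-4r\bigr)\tr B
\end{equation}
for all $r\ge0$ and all deterministic matrices $0\preceq B\preceq I$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $Y$. Let $\mu_r$ be the probability measure proportional to $\exp(\langle\theta_r,y\rangle-\frac12\langle Q_ry,y\rangle)\mu(\d y)$, with mean $M_r$ and covariance $A_r$, where $\theta_0=0$, $Q_0=0$ and
$$\d\theta_r=P_r\,\d W_r+P_r^2M_r\,\d r,\qquad \d Q_r=P_r^2\,\d r,\qquad P_r=(A_r+A_r^2)^{-1/2}.$$
The coefficients are smooth functions of $(\theta,Q)$, so a solution exists up to an explosion time. We drop the index $r$. As in \cite{Eldan}, It\^o's formula gives $\d\mu_r(y)=\mu_r(y)\langle y-M,P\,\d W\rangle$, and hence
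$$\d M=\Gamma^{1/2}\d W,\qquad \d A=\sum_kA^{1/2}S_kA^{1/2}\,\d W_k-\Gamma\,\d r.$$
Here $R=(I+A)^{-1}$, $\Gamma=AR=I-R$, and
$$S_k=\int\xi\xi^T\langle\xi,R^{1/2}e_k\rangle\,\d\mu_r,\qquad \xi=A^{-1/2}(y-M).$$

Under $\mu_r$, the vector $\xi$ is isotropic and log-concave. By Theorem \ref{th-L} and the Cauchy--Schwarz inequality, $|\int\langle S\xi,\xi\rangle\langle\xi,v\rangle\d\mu_r|\le\sqrt8\,|S||v|$ for symmetric $S$ and $v\in\R^n$. Take the supremum over $v$, or over $S$, and use $R\preceq I$. This gives
\begin{equation}\label{eq-S}
\sum_k(\tr SS_k)^2\le8|S|^2,\qquad \sum_k|S_kv|^2\le\Bigl|\int\langle\xi,v\rangle\xi\xi^T\d\mu_r\Bigr|^2\le8|v|^2.
\end{equation}
The second inequality says that $\sum_kS_k^2\preceq8I$.

The drift of $\tr A^{-1}$ is $\tr(A^{-1}R)+\sum_k\tr(A^{-1}S_k^2)\le9\tr A^{-1}$. So $e^{-9r}\tr A_r^{-1}$ is a nonnegative local supermartingale up to the explosion time, and is almost surely bounded. Since $P^2\preceq A^{-1}$ and $M$ is bounded, there is no explosion. For bounded $\phi$, the process $\int\phi\,\d\mu_r$ is a bounded martingale. Hence $\E\mu_r=\mu$, and $M_r\prec Y$ by Jensen's inequality.

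Put $G=A^{1/2}R$, so that $0\preceq G\preceq I/2$. It\^o's formula for $\Gamma=I-(I+A)^{-1}$ gives
$$\d\Gamma=\sum_kGS_kG\,\d W_k-\Bigl(G^2R+\sum_kGS_k\Gamma S_kG\Bigr)\d r.$$
The matrix in parentheses is at most $9G^2\preceq\frac94I$. Since $\Gamma_0=I/2$,
$$\tr(B\Gamma_r)\ge\bigl(\tfrac12-\tfrac94r\bigr)\tr B+L_r,\qquad L_r=\int_0^r\sum_k\tr(GBGS_k)\,\d W_k.$$
By \eqref{eq-S}, the quadratic variation of $L$ grows at rate at most $8|GBG|^2\le\frac12\tr B$. Thus $\log\E e^{-7L_r}\le\frac{49}4r\tr B$, and \eqref{eq-lap} follows.
\end{proof}

\subsection{Exchange the noise}

Take the martingale of Lemma \ref{lm-mart} independent of $X$ and of the Gaussian noise. For $0\le r\le1/8$, put
$$u=\tfrac14-r,\qquad O_r=X_u+M_r,\qquad \Psi(r)=H(O_r)-H(X_u)=\MI(M_r;O_r).$$
The density $q_r=\E\, p_u(\cdot-M_r)=e^{-U_r}$ of $O_r$ satisfies
$$\partial_rq_r=-\tfrac12\Delta q_r+\tfrac12\E\tr\bigl(\Gamma_r\nabla^2p_u(\cdot-M_r)\bigr).$$
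Multiply by $U_r$ and integrate by parts. This is allowed because $M_r$ is bounded, $p_u$ and its first two derivatives decay exponentially, and $U_r$ and its first two derivatives grow polynomially. With \eqref{eq-cond} and $\Gamma_r\preceq I$, we obtain
\begin{align*}
2\Psi'(r)&=J(X_u)-J(O_r)+\E\tr\bigl(\Gamma_r\nabla^2U_r(O_r)\bigr)\\
&=\E\tr\bigl((I-\Gamma_r)\Sigma(O_r)\bigr)+\E\tr\bigl(\Gamma_rB(O_r)\bigr)\ \ge\ \E\tr\bigl(\Gamma_rB(O_r)\bigr).
\end{align*}

The matrices $\Gamma_r$ and $B(O_r)$ are dependent, but their dependence is controlled by $\Psi$ itself. Indeed, $\Gamma_r\to M_r\to O_r$ is a Markov chain, so $\MI(\Gamma_r;O_r)\le\Psi(r)$. For each value $o$ we have $0\preceq uB(o)\preceq I$. Apply the entropy inequality $\int f\,\d\nu\le\KL(\nu\|\pi)+\log\int e^f\d\pi$ to the law $\pi$ of $\Gamma_r$, its conditional law $\nu$ given $O_r=o$, and $f(\Gamma)=-7u\tr(\Gamma B(o))$. Using \eqref{eq-lap} and averaging over $o$, we get
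$$-7u\,\E\tr\bigl(\Gamma_rB(O_r)\bigr)\le\Psi(r)-7u\bigl(\tfrac12-4r\bigr)J(X_u).$$
Therefore
$$\frac{\d}{\d r}\bigl(u^{-1/14}\Psi\bigr)=u^{-1/14}\Bigl(\Psi'+\frac{\Psi}{14u}\Bigr)\ge\tfrac12u^{-1/14}\bigl(\tfrac12-4r\bigr)J(X_u).$$

Now $\Psi(0)=0$, and $J(X_u)\ge J(X_{1/8})/(8u)$ by \eqref{eq-mono}. Substitute $x=1-8r$, so that $8u=1+x\le2$. Integration gives
$$\Psi(\tfrac18)\ge\frac{J(X_{1/8})}2\cdot\frac{2^{-1/14}}{16}\int_0^1\frac{x\,\d x}{1+x}\ge\frac{J(X_{1/8})}2\cdot\frac1{56}\ge H(X_{1/7})-H(X_{1/8}).$$
We used $2^{-1/14}(1-\log2)>0.29>16/56$, then $1/7-1/8=1/56$ and concavity. Finally, $H(O_{1/8})\le H(X_{1/8}+Y)$ by \eqref{eq-cx}. This proves Lemma \ref{lm-ex}, and with it \eqref{eq-slice}. \qed

\section{Proof of Lemma \ref{lm-inf}}\label{sec-up}

By \eqref{eq-cond}, the derivative of $\MI(Y;X_u+Y)$ in $u$ is a conditional variance. We bound it in terms of the conditional covariance of $Y$, and then bound the large eigenvalues of that covariance by the mutual information.

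\subsection{The conditional variance}

\begin{lemma}\label{lm-var}
Let $\nu$ be a probability measure on $\R^n$ with density $e^{-\phi-\psi}$, where $\phi,\psi$ are smooth and convex and $\nabla^2\psi\preceq I/u$. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of its covariance $A$. Then for every $\Lambda>0$,
$$\tr\Cov_\nu(\nabla\psi)\le(1+K)\Bigl(\Lambda\,\E_\nu|\nabla^2\psi|^2+\frac1{u^2}\sum_{\lambda_k>\Lambda}\min(\lambda_k,u)\Bigr).$$
\end{lemma}

\begin{proof}
In this proof $B=\nabla^2\psi$. We first combine Theorem \ref{th-KLS} with the usual $L^2$ proof of the Brascamp--Lieb inequality, to show that for smooth Lipschitz $f$,
\begin{equation}\label{eq-mix}
\Var_\nu f\le(1+K)\,\E_\nu\langle(B+A^{-1})^{-1}\nabla f,\nabla f\rangle.
\end{equation}
This claim does not use the upper bound on $B$ and is invariant under affine maps, so let $\nu$ be isotropic. Let $L=\Delta-\nabla(\phi+\psi)\cdot\nabla$ and $g\in C_c^\infty$. Bochner's formula gives $\E_\nu\langle B\nabla g,\nabla g\rangle\le\E_\nu(Lg)^2$. Theorem \ref{th-KLS} and the identity $\E_\nu|\nabla g|^2=-\Cov_\nu(g,Lg)$ give $\E_\nu|\nabla g|^2\le K\E_\nu(Lg)^2$. Hence
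$$(\E_\nu fLg)^2=(\E_\nu\langle\nabla f,\nabla g\rangle)^2\le(1+K)\,\E_\nu\langle(B+I)^{-1}\nabla f,\nabla f\rangle\;\E_\nu(Lg)^2.$$
The functions $Lg$ are dense among the mean-zero functions in $L^2(\nu)$ (see \cite{CFM}), so \eqref{eq-mix} follows.

Summing \eqref{eq-mix} over $f=\partial_i\psi$ gives
$$\tr\Cov_\nu(\nabla\psi)\le(1+K)\,\E_\nu\tr\bigl(B\,h(B^{1/2}AB^{1/2})\bigr),\qquad h(S)=I-(I+S)^{-1},$$
because $B^{1/2}(B+A^{-1})^{-1}B^{1/2}=h(B^{1/2}AB^{1/2})$. The map $h$ is monotone on positive semidefinite matrices. If $v_k$ are orthonormal eigenvectors of $A$, then
$$B^{1/2}AB^{1/2}\preceq\Lambda B+\sum_{\lambda_k>\Lambda}z_kz_k^T,\qquad z_k=\sqrt{\lambda_k}\,B^{1/2}v_k,\qquad |z_k|^2\le\frac{\lambda_k}u.$$
We have $\tr(B\,h(\Lambda B))\le\Lambda|B|^2$. Add the rank-one terms one at a time. For $S\succeq0$ and $R=(I+S)^{-1}$, the matrix
$$h(S+zz^T)-h(S)=\frac{Rzz^TR}{1+\langle Rz,z\rangle}$$
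is positive semidefinite with trace at most $\min(|z|^2,1)$. Since $B\preceq I/u$, the $k$th term contributes at most $\min(\lambda_k,u)/u^2$.
\end{proof}

\subsection{The cost of large eigenvalues}

From now on $\Lambda=1025^2$.

\begin{lemma}\label{lm-eig}
Let $\mu$ and $\nu$ be log-concave laws on $\R^n$, with $\mu$ isotropic, and let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of the covariance of $\nu$. Then for all $u>0$,
$$\sum_{\lambda_k>\Lambda}\min(\lambda_k,u)\le606\sqrt u\,\KL(\nu\|\mu).$$
\end{lemma}

\begin{proof}
Put $\delta=\KL(\nu\|\mu)$, which we may assume finite, and fix $k$ with $\rho=\sqrt{\lambda_k}/41>25$. Let $\mu'$ and $\nu'$ be the marginals on the span of the first $k$ eigenvectors, and let $e^{-\phi}$ be the density of $\mu'$. By Jensen's inequality, $\phi(0)\le H(\mu')\le\frac k2\log(2\pi e)$. So \eqref{eq-slice} gives
$$H(\nu')-\phi(0)\ge k\log\rho.$$
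For $0<\beta<1$ we have $\phi(\beta y)\le\beta\phi(y)+(1-\beta)\phi(0)$, and hence $\int e^{-\beta\phi}\le\beta^{-k}e^{(1-\beta)\phi(0)}$. Also $\E_{\nu'}\phi=\KL(\nu'\|\mu')+H(\nu')\le\delta+H(\nu')$. Therefore
$$H(\nu')\le\beta\,\E_{\nu'}\phi+\log\int e^{-\beta\phi}\le\beta\delta+\beta H(\nu')+(1-\beta)\phi(0)-k\log\beta.$$
With $\beta=e^2/\rho$, this gives $\beta\delta\ge k\bigl((1-\beta)\log\rho+\log\beta\bigr)=k(2-\beta\log\rho)\ge k$. Thus $\sqrt{\lambda_k}\le41e^2\delta/k\le303\,\delta/k$. The sum in the lemma is then at most
$\int_0^\infty\min\bigl((303\,\delta/x)^2,u\bigr)\d x=606\,\delta\sqrt u$.
\end{proof}

\subsection{The differential inequality}

Let $O=X_u+Y$ and $\Psi(u)=H(O)-H(X_u)=\MI(Y;O)$. By data processing, $\Psi(u)\le\MI(Y;Y+Z_u)\to0$ as $u\to\infty$. By \eqref{eq-basic} and \eqref{eq-cond}, $-\Psi'(u)=\frac12\E\tr\Sigma(O)$.

Let $\mu$ be the law of $Y$. The conditional law $\nu_o$ of $Y$ given $O=o$ is proportional to $e^{-\psi}\mu$, where $\psi(y)=V_u(o-y)$. Lemmas \ref{lm-var} and \ref{lm-eig} apply to $\nu_o$, and
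$$\Sigma(o)=\Cov_{\nu_o}(\nabla\psi),\qquad \E\,\E_{\nu_O}|\nabla^2\psi|^2=-\frac{\d}{\d u}J(X_u),\qquad \E\KL(\nu_O\|\mu)=\Psi(u).$$
Consequently, with $\gamma=303(1+K)$,
$$-\Psi'(u)\le-\frac{(1+K)\Lambda}2\,\frac{\d}{\d u}J(X_u)+\gamma u^{-3/2}\Psi(u).$$
Multiply by the integrating factor $e^{-2\gamma/\sqrt u}\le1$ and integrate from $u_0$ to $\infty$. We get
$$\Psi(u_0)\le\tfrac12(1+K)\Lambda e^{0.606}J(X_{u_0}).$$
Since $\Lambda e^{0.606}<2\cdot10^6\le10^6(1+K)$, Lemma \ref{lm-inf} follows. \qed

\section{Proof of Lemma \ref{lm-high}}\label{sec-high}

\subsection{Derivatives of $\log p_t$}

A symmetric tensor of order $p+q$, with $p,q\ge1$, defines a linear map from tensors of order $p$ to tensors of order $q$. We call these maps its {\em flattenings}.

\begin{lemma}\label{lm-cum}
For each $k\ge2$ there is a constant $a_k$ such that, for every log-concave $X$ and at every point, all flattenings of $\nabla^kV_1$ have operator norm at most $a_k$, and $|\nabla^kV_1|^2\le a_k\Delta V_1$.
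\end{lemma}

\begin{proof}
The case $k=2$ follows from \eqref{eq-basic}. Let $\nu$ be the law of $X$ given $X_1=x$, let $\ell(\theta)=\log\E_\nu e^{\langle\theta,y\rangle}$, and let $\kappa_k=\nabla^k\ell(0)$. Then $\nabla^2V_1(x)=I-\kappa_2$, and $\nabla^kV_1(x)=-\kappa_k$ for $k\ge3$. The density of $\nu$ is a log-concave function times $e^{-|y|^2/2}$. By the Brascamp--Lieb inequality, the form
$$Q(f,g)=\E_\nu\langle\nabla f,\nabla g\rangle-\Cov_\nu(f,g)$$
is positive semidefinite.

For a symmetric tensor $S$ of order $p$, consider the Appell polynomial
$$P_S(y)=\bigl\langle S,\nabla_\theta^p\,e^{\langle\theta,y\rangle-\ell(\theta)}\big|_{\theta=0}\bigr\rangle.$$
For $p\ge1$ it satisfies $\E_\nu P_S=0$ and $\partial_iP_S=pP_{S(e_i,\cdot)}$. Induction on $p$ gives
$$\E_\nu P_S^2\le\E_\nu|\nabla P_S|^2\le(p!)^2|S|^2.$$

Let $T$ be symmetric of order $q\ge1$. The numbers $\E_\nu P_SP_T$ are generated by $\exp(\ell(\theta+\theta')-\ell(\theta)-\ell(\theta'))$. Hence
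$$\E_\nu P_SP_T=\sum_\pi\Bigl\langle\bigotimes_{b\in\pi}\kappa_{\#b},\,S\otimes T\Bigr\rangle,$$
where $\pi$ runs over the partitions of the $p+q$ indices in which every block contains an index of $S$ and an index of $T$. The partition with one block gives $\langle\kappa_{p+q},S\otimes T\rangle$. Every other partition gives a tensor product of flattenings of cumulants of lower order. The left side is at most $p!\,q!\,|S||T|$ in absolute value, so the bound on flattenings follows by induction on $p+q$.

For $p\ge2$ we have $\E_\nu\nabla P_S=0$, and the case $q=1$ gives $Q(P_S,y_i)=-\langle\kappa_{p+1},S\otimes e_i\rangle$. Also $Q(y_i,y_i)=\partial_i^2V_1(x)$. The Cauchy--Schwarz inequality for $Q$ yields $|\kappa_{p+1}(\cdot,e_i)|^2\le(p!)^2\partial_i^2V_1(x)$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Compute $D_m$}

Expansions of $D_m$ in the derivatives of $\log p_t$ are well known \cite{Ledoux,Wang}. We need one property of their terms. Let $G$ be a multigraph without loops. Put the tensor $\nabla^{\deg v}V_t$ at each vertex $v$, contract along the edges, and call the result $\Phi_G$. Call $G$ {\em admissible} if all its degrees are at least $2$, it is connected, and it stays connected when any one vertex is deleted.

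We claim that for $m\ge2$ there is a finite list $\mathcal G_m$ of admissible graphs with $m$ edges, with repetitions and independent of $n$, such that
\begin{equation}\label{eq-graph}
2D_m(X,t)=\sum_{G\in\mathcal G_m}\E\,\Phi_G(X_t).
\end{equation}
For $m=2$, \eqref{eq-basic} gives this with two vertices joined by two edges.

Let $\mathcal L=\partial_t-\frac12\Delta+\nabla V_t\cdot\nabla$. Integration by parts gives $\frac{\d}{\d t}\E\Phi_G(X_t)=\E(\mathcal L\Phi_G)(X_t)$. Here Lemma \ref{lm-cum}, after scaling, bounds all spatial derivatives of $V_t$ of order at least two, locally uniformly in $t$. From $\partial_tV_t=\frac12\Delta V_t-\frac12|\nabla V_t|^2$ we get, for a nonempty list $\alpha$ of indices,
$$\mathcal L\,\partial_\alpha V_t=-\sum\langle\nabla\partial_{\alpha'}V_t,\nabla\partial_{\alpha''}V_t\rangle,\qquad \mathcal L(fg)=f\mathcal Lg+g\mathcal Lf-\langle\nabla f,\nabla g\rangle.$$
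The sum runs over the unordered splittings of $\alpha$ into two nonempty lists. So $-\mathcal L\Phi_G$ is a sum of terms $\Phi_{G'}$ of two kinds. In the first, a vertex is split into two adjacent vertices, each keeping at least one old edge. In the second, an edge is added between two distinct vertices. Both operations preserve admissibility, which proves \eqref{eq-graph}.

By the $st$-numbering theorem \cite{LEC}, the vertices of an admissible graph can be ordered so that each one, except the first and the last, has an earlier and a later neighbor. Take $t=1$ and contract the tensors in this order. Each intermediate vertex acts by a flattening tensored with an identity map, and the last vertex acts by an inner product. Thus $|\Phi_G|$ is at most the product of the Euclidean norms of the first and last tensors and the operator norms of these flattenings. By Lemma \ref{lm-cum}, this is at most a constant depending on $G$ times $\Delta V_1$. Since $\E\Delta V_1(X_1)=2D_1(X,1)$, Lemma \ref{lm-high} holds for $t=1$. The general case follows from $D_m(X,t)=t^{-m}D_m(X/\sqrt t,1)$. \qed

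\section{Proof of Lemmas \ref{lm-edge} and \ref{lm-bad}}\label{sec-sharp}

In this section $n=1$, and $\varphi_t$ is the density of $Z_t$.

\subsection{Proof of Lemma \ref{lm-edge}}

The function $F_t$ is a mixture of translates of the distribution function of $Z_t$. By convexity, $j_\xi(t)\le c_*t^{-1/2}$.

The distribution function $F_0$ of $\xi$ is log-concave. For small $\beta>0$, let $X^\beta$ have the log-concave density proportional to $e^{-\beta x}F_0(x)$. It is the sum of an exponential variable of rate $\beta$ and an exponential tilt of $\xi$. Its variance $\sigma_\beta^2$ is therefore continuous in $\beta$, and $\beta\sigma_\beta\to1$ as $\beta\to0$.

Completing the square shows that $X_t^\beta-\beta t$ has density $\beta e^{-\beta x}F_t(x)/\E e^{-\beta\xi_t}$. Its score $F_t'/F_t-\beta$ has mean zero, so
$$\frac{J(X_t^\beta)}\beta=\frac1{\E e^{-\beta\xi_t}}\int e^{-\beta x}\frac{F_t'(x)^2}{F_t(x)}\,\d x-\beta.$$
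The integral is finite, since $J(X_t^\beta)\le1/t$. By monotone convergence on each half-line, $J(X^\beta_t)/\beta\to j_\xi(t)$.

By Lemma \ref{lm-high} and \eqref{eq-mono}, each $t$-derivative of $J(X_t^\beta)/\beta$ is bounded on compact subsets of $(0,\infty)$, uniformly for small $\beta$. By the Arzel\`a--Ascoli theorem, $j_\xi$ is smooth, all derivatives converge, and $|j_\xi^{(k)}(t)|\le b_{k+1}c_*t^{-k-1/2}$.

For small $\tau$, choose $\beta$ with $\sigma_\beta^2=s/\tau$, so that $\beta\to0$ as $\tau\to0$, and let $Y^\tau=X^\beta/\sigma_\beta$. Then
$$\tau^{m-1/2}D_m(Y^\tau,\tau)=s^{m-1/2}\sigma_\beta D_m(X^\beta,s),$$
which has the stated limit. \qed

\subsection{Proof of Lemma \ref{lm-bad}}

We place the example of Theorem \ref{th-GS} in front of a step. We then use the argument of \cite[Section 3]{GS}, in which the heat flow restores log-concavity and analyticity preserves the failure of complete monotonicity.

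Translate $\eta$ so that it takes values in $[-R,0]$, and let $\nu_L$ be the law of $\eta-L$. For $a,L>0$, put
$$f_t(x)=\int_0^\infty\varphi_t(x-y)\,\d y+a\int\varphi_t(x-y)\,\nu_L(\d y),\qquad j(t)=\int\frac{f_t'(x)^2}{f_t(x)}\,\d x.$$

{\bf S1.} {\em Choice of $a$ and $L$.} As $L\to\infty$, $j(t)\to c_*t^{-1/2}+aJ(\eta_t)$ for each $t$. The upper bound is subadditivity of $f\mapsto f'^2/f$. The lower bound is Fatou's lemma, applied on $x>-L/2$ and, after a translation, on $x<-L/2$. Finite pointwise limits of completely monotone functions are completely monotone. By Theorem \ref{th-GS}, we can therefore fix $a$ so large that $c_*t^{-1/2}+aJ(\eta_t)$ is not completely monotone. We can then fix $L\ge2a$ so large that $j$ is not completely monotone.

{\bf S2.} {\em For large $T$, $f_T'$ is a log-concave density.} With $s=1/t$,
$$f_t'(x)=\varphi_t(x)g_s(x/t),\qquad g_s(\theta)=1+a\int(sy-\theta)e^{\theta y-sy^2/2}\,\nu_L(\d y).$$
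On $[-1,\infty)$, the functions $g_s$ and $g_s''$ converge uniformly to $g_0$ and $g_0''$ as $s\to0$. There $g_0\ge1-a/(eL)>3/4$ and $g_0''$ is bounded. On $(-\infty,-1]$ we have $sy-\theta\ge1/2$ for small $s$. The integrand is then positive, and its second derivative in $\theta$ is at most $y^2+4|y|$ times the integrand.

So for small $s$ we have $g_s>0$ and $(\log g_s)''\le g_s''/g_s\le b$ on $\R$, with $b$ independent of $s$. Hence $(\log f_T')''\le-1/T+b/T^2<0$ for large $T$. Since $f_T(-\infty)=0$ and $f_T(\infty)=1$, $f_T$ is the distribution function of a log-concave variable $\xi$. Moreover $j_\xi(t)=j(T+t)$.

{\bf S3.} {\em The function $j$ is real analytic on $(0,\infty)$.} Let $t$ range over a small complex disc around $t_0>0$, on which $\mathrm{Re}(1/t)$ is bounded below by a positive number. Let $y_0<0$ be the leftmost atom of $\nu_L$. Uniformly on the disc,
$$f_t(x)\to1\quad(x\to\infty),\qquad \frac{f_t(x)}{\varphi_t(x-y_0)}\to a\,\nu_L(\{y_0\})\quad(x\to-\infty).$$
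On the remaining compact range of $x$, continuity keeps $f_t$ away from zero once the disc is small enough. Also $|f_t'(x)|$ is $O(|x\varphi_t(x)|)$ as $x\to\infty$ and $O(|x\varphi_t(x-y_0)|)$ as $x\to-\infty$. So $f_t'^2/f_t$ is holomorphic in $t$ with a uniform Gaussian bound in $x$, and $j$ is holomorphic on the disc.

{\bf S4.} A real analytic function on $(0,\infty)$ that is completely monotone on $(T,\infty)$ is completely monotone on $(0,\infty)$; see \cite[Lemma 1]{GS} and \cite{Widder}. By {\bf S1} and {\bf S3}, the function $j_\xi=j(T+\cdot)$ is therefore not completely monotone. \qed

\section{Conclusion}\label{sec-conc}

For a log-concave vector, adding any independent log-concave vector with covariance $tI$ produces the same entropy as running the heat flow for a time comparable to $t$. Applied to a small independent copy of the vector, this bounds the growth of Costa's differential entropy. It leads to the order of the largest value of every derivative, and of the smallest value for large $m$ and small $t$.

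Several questions remain open. We have not tried to find the best constants $c$ and $C$. The proof gives no value for $m_0$, although $m_0\ge6$ by \cite{Wang}. It also does not determine the order of $\inf_XD_m(X,t)$ when $m<m_0$ or $t>t_m$. Finally, for isotropic log-concave $X$, \eqref{eq-main} and \eqref{eq-growth} show that $H(X+Y)-H(X)=O(n\sqrt t)$ when $Y$ is independent and log-concave with covariance $tI$. We do not know whether this holds for every independent $Y$ with $\E|Y|^2\le nt$, which would bound the capacity of all log-concave noise channels at low power.

\end{document}
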